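# Half an Internal Model Suffices for Polynomial Signals: Minimal Orders for Coordination under Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observer based designs for leader-following coordination give each follower a full copy of the leader and of its local disturbance generator. We ask how many of these states are needed when the signals are unbounded and the controller may be nonlinear or time-varying. For an error $O(t^{-\alpha})$, with $\alpha\ge1$ an integer, a Jordan block of size $k$ costs $\min\{k,\lfloor (k+\alpha)/2\rfloor\}$ states on the imaginary axis and $k$ states in the open right half plane. Thus polynomials of degree below $2m$ need only $m$ states. Globally Lipschitz observers attain this count under switching among finitely many connected undirected graphs. The count is minimal among continuous reference observers without feedthrough and, for controllable agents, among continuous disturbance observers that work for every input. For stable, strictly proper, nonresonant agents and exosystems with imaginary spectrum, it also gives the exact minimal order of a robust globally Lipschitz controller using relative outputs. All designs can be linear and time-varying. They can instead be smooth and time-invariant, unless $\alpha=1$ and a block on the imaginary axis has size two.

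## 1 Introduction

The internal model principle says that a linear time-invariant controller achieving robust regulation contains a copy of the exosystem for each error channel [1, 2]. A similar necessity holds for output synchronization [3], and cooperative designs accordingly place a model of the leader in every follower [4, 5].

Tang [6] studied heterogeneous followers under switching topologies, with local disturbances modeled separately from the leader. That paper admits unbounded disturbances such as ramps and polynomials. It also lowers the controller order by removing the estimate of a measured plant state, which leaves one copy of the leader and one of the disturbance generator. These two features suggest a question: *is the remaining order really needed when the signals are unbounded?*

The results known to us do not settle this. The nonlinear internal model theorem of [7] assumes a Poisson stable exosystem, and the minimal orders in [8] concern local regulation with bounded signals. Both exclude polynomials. In [9] the number of copies is reduced by restricting the plant perturbations. In [10] a time-varying internal model is minimized among equivalent models. Recent work on polynomial signals still uses a full copy per channel [11]. For suitable plants, discontinuous feedback [8, Remark 4.6] or unbounded gain functions [12] can replace the model, but we keep all gains bounded.

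We show that about half of a polynomial model is unnecessary. For a ramp $d=a+bt$, the slope equals $d/t$ up to an error $O(1/t)$, so it need not be stored. In general, the lower half of the derivatives of a polynomial determines the upper half up to a vanishing error. Our contributions are the following.

- We solve the coordination problem of [6], with measured agent states and under the assumptions made there, by observers of reduced order. Within the observer classes stated in Theorem 2, we determine the least order for every integer rate of algebraic convergence.
- For stable, strictly proper, nonresonant agents and exosystems with imaginary spectrum, we determine the least order of any robust globally Lipschitz controller that uses relative outputs and has such a rate. No observer structure is imposed. The classical order is recovered for fast convergence.
- We show that any stable linear loop with a chain of $m$ integrators on its scalar error can be made to reject all polynomials of degree below $2m$, without adding a state. For $m\ge2$, a smooth static nonlinearity with arbitrarily small Lipschitz constant suffices.

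Section 2 formulates the problem and Section 3 contains the results and proofs. Examples and conclusions follow in Sections 4 and 5.

*Notations:* $|\cdot|$ is the Euclidean norm, and $(n)_p=n(n-1)\cdots(n-p+1)$ with $(n)_0=1$. The symbols $O$ and $o$ refer to $t\to\infty$. The letter $c$ denotes positive constants independent of $t$.

## 2 Problem formulation

As in [6], the followers, their disturbances and the leader are

$$
\begin{aligned}
\dot x_i&=A_ix_i+B_iu_i+E_id_i, & y_i&=C_ix_i+D_iu_i\in\mathbb R^l, & \dot d_i&=S_id_i,\\
\dot r&=S_0r, & y_0&=F_0r,
\end{aligned}\tag{1}
$$

for $i=1,\dots,N$. All eigenvalues of $S_0,\dots,S_N$ have nonnegative real part. The tracking errors are $e_i=y_i-y_0$, and $e$ is their stack.

A switching signal $\sigma$, with finitely many switches on bounded intervals, selects a graph on $\{0,\dots,N\}$ with weights $a_{ij}(t)\ge0$. Deleting the leader's row and column from its Laplacian gives $H_{\sigma(t)}$.

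**Assumption 1.** There are finitely many graphs. In each, the follower subgraph is undirected and there is a path from the leader to every follower.

Consequently $\lambda_-I\le H_{\sigma(t)}\le\lambda_+I$ for some $\lambda_\pm>0$ [4, Lemma 3].

**Assumption 2.** Each $(A_i,B_i)$ is stabilizable, and there are matrices satisfying

$$
\begin{aligned}
X_{i1}S_i&=A_iX_{i1}+B_iU_{i1}+E_i, & C_iX_{i1}+D_iU_{i1}&=0,\\
X_{i2}S_0&=A_iX_{i2}+B_iU_{i2}, & C_iX_{i2}+D_iU_{i2}&=F_0.
\end{aligned}
$$

**Assumption 3.** The pairs $(F_0,S_0)$ and $(E_i,S_i)$ are observable.

Assumption 3 follows from the detectability conditions of [6], because the exosystems have no stable modes.

A *rate* is a positive nonincreasing function $\gamma$. An error *has rate $\gamma$* if it is $O(\gamma(t))$ along every solution. The implied constant may depend on the solution in any way.

For an integer $\alpha\ge0$, assign to a Jordan block of size $k$ and eigenvalue $\lambda$ the number

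$$
m=\begin{cases}\min\{k,\lfloor (k+\alpha)/2\rfloor\}, & \operatorname{Re}\lambda=0,\\ k, & \operatorname{Re}\lambda>0.\end{cases}\tag{2}
$$

Let $\nu_\alpha(S)$ be the sum of these numbers over the complex Jordan form of $S$. For $\alpha=1$, a block on the imaginary axis contributes $\lceil k/2\rceil$. We call $(S,\alpha)$ *exceptional* if $\alpha=1$ and $S$ has a block of size exactly two on that axis.

Our problem is the following. *Given a rate, find the least number of states with which the followers can estimate the reference, estimate their disturbances, or robustly track the leader at that rate.*

## 3 Main results

We first show how to recover an exosystem state from $\nu_\alpha(S)$ of its coordinates, and that no smaller continuous encoding works. We then apply these facts to observers and to general controllers. The following perturbation lemma is standard.

**Lemma 1.** *Let the transition matrix of $\dot\xi=\mathcal A(t)\xi$ have norm at most $c_0e^{-c_1(t-s)}$ for $t\ge s$. Suppose that, for large $t$,*

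$$|\dot\xi-\mathcal A(t)\xi|\le c_2|\xi|+O(t^{-\alpha}),\qquad c_0c_2<c_1.$$

*Then $\xi=O(t^{-\alpha})$.*

**Proof.** Put $a=c_1-c_0c_2$. For a large $t_0$, variation of constants and Gronwall's inequality give

$$|\xi(t)|\le ce^{-at}+c\int_{t_0}^te^{-a(t-s)}s^{-\alpha}\,ds=O(t^{-\alpha}).\qquad∎$$

Consider $\dot w=Sw$ in $\mathbb R^q$, with spectrum in the closed right half plane. Decompose the state space into Jordan blocks $\mathbb K^k$. Here $\mathbb K=\mathbb R$ for a real eigenvalue, while $\mathbb K=\mathbb C\cong\mathbb R^2$ represents a conjugate pair of blocks. The solutions in one block are

$$w_j(t)=e^{\lambda t}\pi^{(j)}(t),\qquad 0\le j<k,$$

where $\pi$ is a polynomial over $\mathbb K$ of degree below $k$.

Fix $\alpha\ge1$. Let $T:\mathbb R^q\to\mathbb R^{\nu_\alpha(S)}$ retain $w_0,\dots,w_{m-1}$ in each block, and let $V$ restore the other coordinates as zeros. Then

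$$TV=I,\qquad SV=VS^\flat,\qquad\text{where } S^\flat=TSV.$$

Since $m\ge1$, the complexified range of $V$ contains every eigenvector of $S$. If $(G,S)$ is observable, so is $(G^\flat,S^\flat)$ with $G^\flat=GV$.

We will use the $m\times m$ matrix

$$M=[(n)_p],\qquad 0\le p<m,\quad k-m\le n<k,\tag{3}$$

with rows indexed by $p$. Row operations turn it into a Vandermonde matrix, so it is invertible.

**Lemma 2.** *For $\alpha\ge1$ and $\varepsilon>0$ there is a smooth map $\rho(t,z)=Vz+\phi(t,z)$ such that:*

*(a) $\rho(t,Tw(t))-w(t)=O(t^{-\alpha})$ for every solution of $\dot w=Sw$;*

*(b) $\phi$ is globally Lipschitz in $z$, uniformly in $t\ge0$, with constant at most $\varepsilon$ for large $t$.*

*The map can be chosen linear in $z$. If $(S,\alpha)$ is not exceptional, it can instead be chosen independent of $t$.*

**Proof.** We work block by block and put $\phi_j=0$ for $j<m$. Only blocks with $m<k$ need attention. For these, $|e^{\lambda t}|=1$ and $2m\ge k+\alpha-1$.

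For $m\le j<k$, invertibility of $M$ gives real numbers $c_{jp}$ with

$$(n)_j=\sum_{p<m}c_{jp}(n)_p,\qquad k-m\le n<k.$$

The Euler–Cauchy expression $\pi^{(j)}(s)-\sum_{p<m}c_{jp}s^{p-j}\pi^{(p)}(s)$ therefore vanishes for $\pi=s^{k-m},\dots,s^{k-1}$. It sends each lower monomial $s^n$ to a multiple of $s^{n-j}$, and

$$n-j\le k-1-2m\le-\alpha.$$

Let $\tau(t)\in\mathbb K$ be bounded for large $t$. For each $t$, evaluate the expression at $s=t+\tau(t)$ on the polynomial $\pi(\,\cdot-\tau(t))$, whose coefficients are bounded in $t$. This gives

$$w_j(t)-\sum_{p<m}c_{jp}\,(t+\tau(t))^{p-j}\,w_p(t)=O(t^{-\alpha}).\tag{4}$$

For the linear map, take any constant $\tau>0$ and set

$$\phi_j(t,z)=\sum_{p<m}c_{jp}(t+\tau)^{p-j}z_p.\tag{5}$$

Then (a) is (4), and (b) holds because $p-j\le-1$.

For the time-invariant map, we read the time from the signal itself. In the nonexceptional case, $m<k$ implies $m\ge2$. When $|z_0|>1$ and $z_1\ne0$, define

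$$\theta=\frac{z_1}{z_0},\qquad b=-\frac{\log|\theta|}{\log|z_0|},\qquad \beta_p=\frac{z_p}{z_0\theta^p}\quad(p<m).$$

Along a solution with $\deg\pi=n\ge1$, the retained coordinates satisfy

$$|z_0|\to\infty,\qquad \frac n\theta=t+O(1),\qquad (b,\beta)\to Z_n:=\Big(\frac1n,\Big(\frac{(n)_p}{n^p}\Big)_{p<m}\Big).\tag{6}$$

The points $Z_1,\dots,Z_{k-1}$ are distinct. Choose a smooth $\mathbb K$-valued function $\Gamma_j(b,\beta)$, compactly supported in $\{b>1/k\}$, which equals $\sum_{p<m}c_{jp}n^{p-j}\beta_p$ near each $Z_n$. Choose also a smooth function $h$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $R\ge3$ set

$$\phi_j(z)=h(|z_0|/R)\,z_0\theta^j\,\Gamma_j(b,\beta),\tag{7}$$

with $\phi_j=0$ when $|z_0|\le R$ or $z_1=0$. This map is smooth. Indeed, near a point with $|z_0|\ge R$ and $z_1=0$, the value of $b$ lies beyond the support of $\Gamma_j$.

By (6), along a solution of degree $n\ge1$ we eventually have

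$$\phi_j=\sum_{p<m}c_{jp}(n/\theta)^{p-j}z_p.$$

So (4), with $\tau=n/\theta-t$, proves (a). If $\pi$ is constant, then $\phi_j=w_j=0$.

It remains to prove (b). On the support of $\phi_j$, the variables $b$ and $\beta$ are bounded, and $|\theta|=|z_0|^{-b}\le R^{-1/k}$. Write

$$b=1-\frac{\log|z_1|}{\log|z_0|},\qquad \beta_p=z_pz_0^{p-1}z_1^{-p}.$$

On that support, the real derivatives with respect to $z_p$ of $b$, of each component of $\beta$, and of $h(|z_0|/R)$ are bounded by $c/|z_0\theta^p|$. Those of $z_0\theta^j$ are bounded by $c|\theta|^{j-p}$. The constants do not depend on $R$. Hence

$$\|\partial\phi_j/\partial z_p\|\le c|\theta|^{j-p}\le cR^{-1/k},$$

and (b) holds for large $R$. ∎

We use Lemma 2 in the following form. For any solution $w$, any function $z(t)$ and large $t$,

$$\rho(t,z)-w=V(z-Tw)+\Delta,\qquad |\Delta|\le\varepsilon|z-Tw|+O(t^{-\alpha}).\tag{8}$$

The next lemma is the converse. Its use of the Borsuk–Ulam theorem is borrowed from the theory of nonlinear widths [13].

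**Lemma 3.** *Let $\alpha\ge0$, let $\gamma=o(t^{1-\alpha})$ be a rate, and let $\Omega\subset\mathbb R^q$ be open and nonempty. For $t=1,2,\dots$, let $\chi_t:\Omega\to\mathbb R^\kappa$ and $J_t:\Omega\to[0,\infty)$ be continuous. Suppose that $J_t(\omega)=O(\gamma(t))$ for each $\omega$, and that*

$$\chi_t(\omega)=\chi_t(\omega')\ \Longrightarrow\ |e^{St}(\omega-\omega')|\le J_t(\omega)+J_t(\omega').\tag{9}$$

*Then $\kappa\ge\nu_\alpha(S)$.*

**Proof.** Let $\mathcal W$ consist of the initial values for which, in each block on the imaginary axis, $\pi=\sum_{n=k-m}^{k-1}a_nt^n$. The other blocks are unrestricted. Then $\dim\mathcal W=\nu_\alpha(S)$.

For such a polynomial, $(t^p\pi^{(p)}(t))_{p<m}=M\,(a_nt^n)_n$. Since $M$ is invertible and $2m\le k+\alpha$, for $t\ge1$ we get

$$|(\pi^{(p)}(t))_{p<m}|\ge c\,t^{k+1-2m}|a|\ge c\,t^{1-\alpha}|a|.$$

Blocks in the open right half plane expand exponentially. Thus

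$$|e^{St}v|\ge c\,t^{1-\alpha}|v|,\qquad v\in\mathcal W,\ t\ge1.\tag{10}$$

The relatively closed sets $\{\omega: J_t(\omega)\le K\gamma(t)\text{ for all }t\}$, $K=1,2,\dots$, cover $\Omega$. By Baire's theorem one of them contains a closed ball, say with center $\omega_*$ and radius $r_*>0$.

Suppose $\kappa<\dim\mathcal W$. For each $t$, the Borsuk–Ulam theorem gives $v\in\mathcal W$ with $|v|=r_*$ and $\chi_t(\omega_*+v)=\chi_t(\omega_*-v)$. Then (9) and (10) give $c\,r_*t^{1-\alpha}\le K\gamma(t)$, which is false for large $t$. ∎

We now build the observers. Let $T_i,V_i,\rho_i$ be the objects above for $S_i$, $0\le i\le N$. With $\hat r_0=r$, consider

$$
\begin{aligned}
\dot\eta_i&=T_0S_0\hat r_i+L_0\sum_{j=0}^Na_{ij}(t)(F_0\hat r_i-F_0\hat r_j), & \hat r_i&=\rho_0(t,\eta_i),\\
\dot\zeta_i&=T_iS_i\hat d_i+L_i(A_ix_i+B_iu_i+E_i\hat d_i), & \hat d_i&=\rho_i(t,\zeta_i-L_ix_i),\\
u_i&=K_{i1}x_i+K_{i2}\hat d_i+K_{i3}\hat r_i.
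\end{aligned}\tag{11}
$$

When no coordinate is discarded, this is the reduced-order law of [6]. As there, choose $A_i+B_iK_{i1}$ Hurwitz and put $K_{i2}=U_{i1}-K_{i1}X_{i1}$ and $K_{i3}=U_{i2}-K_{i1}X_{i2}$. By Assumption 3 we can choose $L_i$ so that $S_i^\flat+L_iE_iV_i$ is Hurwitz.

For the coupling gain we use the parametric Lyapunov equation [14]. Given an observable pair $(G^\flat,S^\flat)$ and $\delta>0$, define

$$P=\int_0^\infty e^{-\delta s}\,(G^\flat e^{-S^\flat s})^{\mathsf T}G^\flat e^{-S^\flat s}\,ds>0,\qquad L=-\lambda_-^{-1}P^{-1}G^{\flat\mathsf T}.\tag{12}$$

Then

$$PS^\flat+S^{\flat\mathsf T}P=G^{\flat\mathsf T}G^\flat-\delta P.\tag{13}$$

Let $L_0$ be this gain for $(F_0V_0,S_0^\flat)$.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\alpha\ge1$, and let $\varepsilon$ be small enough. The law (11) has order $\nu_\alpha(S_0)+\nu_\alpha(S_i)$ at agent $i$ and is globally Lipschitz. For every switching signal and every initial condition, $\hat r_i-r$, $\hat d_i-d_i$ and $e_i$ are $O(t^{-\alpha})$. The law can be linear and time-varying. If no $(S_i,\alpha)$, $0\le i\le N$, is exceptional, it can instead depend on time only through the graph.*

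**Proof.** Solutions exist for all time by the Lipschitz property. Put $\bar\eta_i=\eta_i-T_0r$. By (8), the stacked error satisfies

$$\dot{\bar\eta}=(I\otimes S_0^\flat+H_{\sigma}\otimes L_0F_0V_0)\bar\eta+(I\otimes T_0S_0+H_\sigma\otimes L_0F_0)\Delta,$$

where $|\Delta|\le\varepsilon|\bar\eta|+O(t^{-\alpha})$. When $\Delta=0$, (13) and $H_\sigma\ge\lambda_-I$ show that $W=\bar\eta^{\mathsf T}(I\otimes P)\bar\eta$ satisfies $\dot W\le-\delta W$. Lemma 1 therefore applies with an $\varepsilon$ independent of $\sigma$. It gives $\bar\eta=O(t^{-\alpha})$, and hence $\hat r_i-r=O(t^{-\alpha})$.

Next put $\bar\zeta_i=\zeta_i-L_ix_i-T_id_i$. Whatever the input is,

$$\dot{\bar\zeta}_i=(T_iS_i+L_iE_i)(\hat d_i-d_i)=(S_i^\flat+L_iE_iV_i)\bar\zeta_i+(T_iS_i+L_iE_i)\Delta_i.$$

By (8) and Lemma 1, $\hat d_i-d_i=O(t^{-\alpha})$.

Finally, let $\bar x_i=x_i-X_{i1}d_i-X_{i2}r$ and $\bar u_i=K_{i2}(\hat d_i-d_i)+K_{i3}(\hat r_i-r)$. Assumption 2 gives

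$$\dot{\bar x}_i=(A_i+B_iK_{i1})\bar x_i+B_i\bar u_i,\qquad e_i=(C_i+D_iK_{i1})\bar x_i+D_i\bar u_i.$$

Lemma 1 yields $e_i=O(t^{-\alpha})$. ∎

**Remark 1.** The proof uses (8) separately for each agent. The offset $\tau$ in (5) may therefore differ between agents, so their clocks need not have a common origin.

To see that both observers are minimal, consider general observers

$$\dot\eta_i=f_i(t,\eta_1,\dots,\eta_N,r),\qquad \hat r_i=g_i(t,\eta_i),\tag{14}$$

$$\dot\zeta_i=f_i(t,\zeta_i,x_i,u_i),\qquad \hat d_i=g_i(t,\zeta_i,x_i).\tag{15}$$

In each case $f_i$ is piecewise continuous in $t$ and locally Lipschitz in its other arguments, locally uniformly in $t$. The map $g_i(t,\cdot)$ is continuous, and solutions are assumed to exist for all $t\ge0$. Form (14) allows any communication, but the estimate must be read from the agent's own observer state.

**Theorem 2.** *Let $\alpha\ge0$ and let $\gamma=o(t^{1-\alpha})$ be a rate.*

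*(a) If $\hat r_i-r$ in (14) has rate $\gamma$, then $\dim\eta_i\ge\nu_\alpha(S_0)$.*

*(b) If $(A_i,B_i)$ is controllable and $\hat d_i-d_i$ in (15) has rate $\gamma$ for every piecewise continuous input, then $\dim\zeta_i\ge\nu_\alpha(S_i)$.*

**Proof.** For (a), fix the initial observer states and let $\omega=r(0)$. Take $\chi_t(\omega)=\eta_i(t)$ and $J_t(\omega)=|\hat r_i(t)-r(t)|$. Both are continuous in $\omega$. Equal states give equal estimates, so (9) holds and Lemma 3 applies.

For (b), fix $\zeta_i(0)$, put $x_i(0)=0$, and let $\omega=d_i(0)$. On each interval $[n,n+1)$ apply the minimum energy input that steers $x_i$ from $0$ back to $0$ in the presence of $d_i$. This input exists by controllability and is linear in $\omega$. At integer times we then have $\hat d_i=g_i(t,\zeta_i,0)$. Apply Lemma 3 with $\chi_t=\zeta_i(t)$ and $J_t=|\hat d_i(t)-d_i(t)|$. ∎

**Remark 2.** The exceptional case cannot be removed from Lemma 2. Suppose a continuous $g:\mathbb R\to\mathbb R^2$ reconstructs each ramp $(bt,b)$, $b=1,2,3$, with vanishing error from a continuous scalar signal. That signal tends to $+\infty$ or to $-\infty$, and the second component of $g$ tends to $b$ at that end. Two ends cannot provide three limits.

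We now drop the observer structure and ask for robustness. Agent $i$ measures only $v_i=\sum_{j=0}^Na_{ij}(t)(y_i-y_j)$ and uses

$$\dot\chi_i=f_i(t,\chi_i,v_i),\qquad u_i=g_i(t,\chi_i,v_i).\tag{16}$$

Here $f_i$ and $g_i$ are piecewise continuous in $t$ and globally Lipschitz in $(\chi_i,v_i)$, uniformly in $t$. We call (16) *robust with rate $\gamma$* if $e$ has rate $\gamma$ for every switching signal and all matrices $A_i,B_i,C_i,E_i,F_0$ in a neighborhood of their nominal values. The next assumption replaces Assumptions 2 and 3.

**Assumption 4.** The spectra of $S_0,\dots,S_N$ lie on the imaginary axis. For each follower, $A_i$ is Hurwitz, $D_i=0$, and $C_i(\lambda I-A_i)^{-1}B_i$ has rank $l$ at every eigenvalue $\lambda$ of $S_0$ or $S_i$.

Let $\mu_i$ be the minimal polynomial of $\operatorname{diag}(S_0,S_i)$. Let $\mathcal S_i$ be the space of $\mathbb R^l$-valued solutions of $\mu_i(d/dt)s=0$. Take $\Phi_i$ to be the direct sum of $l$ companion matrices of $\mu_i$, and choose $G_i$ so that $\omega\mapsto G_ie^{\Phi_it}\omega$ is a bijection onto $\mathcal S_i$. This is the classical internal model, of order $l\deg\mu_i$.

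**Theorem 3.** *Let Assumptions 1 and 4 hold.*

*(a) If $\alpha\ge0$ and (16) is robust with a rate $\gamma=o(t^{1-\alpha})$, then for every $i$,*

$$\dim\chi_i\ge\nu_\alpha(\Phi_i)=l\sum_{\lambda}\min\Big\{k_{i\lambda},\Big\lfloor\frac{k_{i\lambda}+\alpha}2\Big\rfloor\Big\},$$

*where $\lambda$ runs over the distinct complex roots of $\mu_i$, with multiplicities $k_{i\lambda}$.*

*(b) For $\alpha\ge1$ there is a robust controller (16) with $e=O(t^{-\alpha})$ that attains all these bounds simultaneously. It can be linear and time-varying. If no $(\Phi_i,\alpha)$ is exceptional, it can instead be smooth and time-invariant.*

**Proof.** Put $\mathcal H=H_\sigma\otimes I_l$, so that $v=\mathcal He$. Let $\Sigma_i$ be the unique solution of $\Sigma_iS_i=A_i\Sigma_i+E_i$. With $\xi_i=x_i-\Sigma_id_i$ we have

$$\dot\xi_i=A_i\xi_i+B_iu_i,\qquad e_i=C_i\xi_i-s_i,\qquad s_i:=F_0r-C_i\Sigma_id_i\in\mathcal S_i.\tag{17}$$

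*Part (a).* Fix $i$, the switching signal, all initial states, and all matrices except $F_0$ and $E_i$. Choose $r(0)$ and $d_i(0)$ whose minimal annihilating polynomials are those of $S_0$ and $S_i$. The components of $r$ and $d_i$ then span all scalar solutions of $\mu_i(d/dt)s=0$.

The map $E_i\mapsto\Sigma_i$ is a linear bijection, and $C_i$ has full row rank. Hence the linear map $(F_0,E_i)\mapsto s_i$ is onto $\mathcal S_i$. We can thus choose $(F_0,E_i)$ as an affine function of $\omega$, passing through the nominal values, so that $s_i=G_ie^{\Phi_it}\omega$. On a nonempty open set $\Omega$ of parameters, $e$ has rate $\gamma$. The closed-loop solution depends continuously on $\omega$, uniformly on bounded intervals.

Suppose $\omega,\omega'\in\Omega$ give the same value of $\chi_i(t)$. Mark the second solution by primes and put $\bar e=\max_{[t,t+1]}|e-e'|$. On $[t,t+1]$ we have $|v_i-v_i'|\le\lambda_+\bar e$. Gronwall's inequality in (16) then gives $|u_i-u_i'|\le c\bar e$ there. By (17),

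$$\max_{0\le s\le1}\big|C_ie^{A_is}(\xi_i(t)-\xi_i'(t))-G_ie^{\Phi_is}e^{\Phi_it}(\omega-\omega')\big|\le c\bar e.$$

The functions $C_ie^{A_is}a$ form a finite-dimensional subspace of $C([0,1],\mathbb R^l)$. It meets $\mathcal S_i$ only in zero, since $A_i$ and $\Phi_i$ have disjoint spectra. The projection from their direct sum onto $\mathcal S_i$ is bounded, and $(G_i,\Phi_i)$ is observable. Therefore

$$|e^{\Phi_it}(\omega-\omega')|\le c\bar e,$$

with $c$ independent of $t,\omega,\omega'$. This is (9) with $J_t=c\max_{[t,t+1]}|e|$, which is $O(\gamma(t))$ because $\gamma$ is nonincreasing. Lemma 3 proves (a).

*Part (b).* Now let $T_i,V_i,\rho_i$ refer to $\Phi_i$. The rank condition in Assumption 4 makes the regulator equations

$$X_i\Phi_i^\flat=A_iX_i+B_iU_i,\qquad C_iX_i=G_i^\flat$$

solvable for the nominal plant [15, Theorem 1.9]. Let $P_i,L_i$ be given by (12) for $(G_i^\flat,\Phi_i^\flat)$, and use

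$$\dot\chi_i=T_i\Phi_i\,\rho_i(t,\chi_i)+L_iv_i,\qquad u_i=U_i\chi_i.\tag{18}$$

For $z\ne0$, the function $G_i^\flat e^{-\Phi_i^\flat s}z$ is a nonzero exponential polynomial with imaginary exponents, so it is not square integrable. Thus $z^{\mathsf T}P_iz$ increases to infinity as $\delta\downarrow0$. By compactness this is uniform on the unit sphere, and so $L_i\to0$.

We first prove stability of the nominal loop with $\phi_i=0$, $r=0$ and $d_i=0$. Put $\bar x_i=x_i-X_i\chi_i$, $\psi_i=G_i^\flat\chi_i$ and $\bar y_i=C_i\bar x_i$. Then

$$\dot{\bar x}_i=A_i\bar x_i-X_iL_iv_i,\qquad v=\mathcal H(\psi+\bar y).$$

By (13), $W_1=\sum_i\chi_i^{\mathsf T}P_i\chi_i$ satisfies

$$\dot W_1=-\delta W_1+|\psi|^2-2\lambda_-^{-1}\psi^{\mathsf T}\mathcal H(\psi+\bar y)\le-\delta W_1-\tfrac12|\psi|^2+c_1|\bar x|^2,$$

with $c_1$ independent of $\delta$. Choose $Q_i>0$ with $Q_iA_i+A_i^{\mathsf T}Q_i=-(c_1+1)I$, and put $W_2=\sum_i\bar x_i^{\mathsf T}Q_i\bar x_i$. Then

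$$\dot W_2\le-(c_1+1)|\bar x|^2+c_2\max_i\|L_i\|\,(|\bar x|^2+|\psi|^2),$$

with $c_2$ independent of $\delta$. Fix $\delta$ so that $c_2\max_i\|L_i\|\le\frac12$. We obtain

$$\dot W_1+\dot W_2\le-\delta W_1-\tfrac12|\bar x|^2.$$

This is a strict quadratic Lyapunov inequality for finitely many graphs. It persists, with uniform constants, for plants near the nominal ones.

Next we find a motion with zero error for each nearby plant. Let $\Pi_i$ be the unique solution of $\Pi_i\Phi_i=A_i\Pi_i+B_iU_iT_i$. It depends continuously on the plant. At the nominal plant, uniqueness for the Sylvester equation gives $\Pi_iV_i=X_i$, so $C_i\Pi_iV_i=G_iV_i$. Thus $C_i\Pi_i$ agrees with $G_i$ on every eigenvector of $\Phi_i$. By the PBH test, $(C_i\Pi_i,\Phi_i)$ is observable, and it remains so for nearby plants.

The map $\omega\mapsto C_i\Pi_ie^{\Phi_it}\omega$ into $\mathcal S_i$ is therefore injective, and by dimension it is onto. Choose a solution of $\dot w_i=\Phi_iw_i$ with $C_i\Pi_iw_i=s_i$. For $\tilde x_i=\xi_i-\Pi_iw_i$ and $\tilde\chi_i=\chi_i-T_iw_i$, equations (8), (17) and (18) give

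$$\dot{\tilde x}_i=A_i\tilde x_i+B_iU_i\tilde\chi_i,\qquad \dot{\tilde\chi}_i=\Phi_i^\flat\tilde\chi_i+L_iv_i+T_i\Phi_i\Delta_i,\qquad e_i=C_i\tilde x_i.$$

This is the stable loop above, perturbed by terms with $|\Delta_i|\le\varepsilon|\tilde\chi_i|+O(t^{-\alpha})$. For small $\varepsilon$, Lemma 1 gives $e=O(t^{-\alpha})$. ∎

**Remark 3.** If the error of a linear time-invariant loop on a fixed graph tends to zero, it does so exponentially. Part (a) then applies for every $\alpha$ and gives the classical order $l\deg\mu_i$. For globally Lipschitz controllers, that order is the cost of fast convergence.

**Remark 4.** Suppose only convergence to zero is required. For linear time-varying observers and controllers, the errors in the proofs of Theorems 2 and 3(a) are affine in $\omega$. They therefore have a common rate $\gamma=o(1)$, and the least order is exactly $\nu_1$. For nonlinear designs with no common rate, the case $\alpha=0$ gives the lower bound $\nu_0$. This equals $\nu_1$ when all blocks on the imaginary axis have even size. Otherwise we leave a gap of one state per odd block.

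For a single loop, the saving needs neither a stable plant nor low gain.

**Corollary 1.** *Consider a time-invariant loop with scalar error $e$ and $z=(z_0,\dots,z_{m-1})$,*

$$\dot\xi=\mathcal A\xi+\mathcal Bz+\mathcal Ew,\qquad e=\mathcal C\xi+\mathcal Dz+\mathcal Fw,\qquad \dot z_0=z_1,\ \dots,\ \dot z_{m-1}=e,$$

*which is exponentially stable when $w=0$. Replace the last equation by $\dot z_{m-1}=e+\phi_m(t,z)$, with $\phi_m$ given by (5) for $k=2m$ and $\alpha=1$. Then $e=O(1/t)$ for every polynomial $w$ of degree below $2m$. If $m\ge2$, the same holds with the time-invariant map (7), for $R$ large enough.*

**Proof.** We seek polynomials $\xi_*$ and $\pi$ of degree below $2m$ such that $\xi_*$ and $z_*=(\pi,\dots,\pi^{(m-1)})$ satisfy the first equation and $e=0$. The linear operator acting on $(\xi_*,\pi)$ consists of terms that lower the degree, plus the constant matrix

$$\begin{bmatrix}\mathcal A&\mathcal B_0\\ \mathcal C&\mathcal D_0\end{bmatrix},$$

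where $\mathcal B_0,\mathcal D_0$ are the columns multiplying $z_0$. This matrix is invertible, since a nonzero kernel vector would give a nonzero equilibrium of the stable loop. So $(\xi_*,\pi)$ exists.

The deviation from $(\xi_*,z_*)$ obeys the original stable system with the input $\phi_m(t,z)-\pi^{(m)}$. Lemmas 1 and 2 finish the proof. ∎

## 4 Examples

The following examples can be checked in closed form.

In the example of [6], the leader is harmonic, and the three disturbances are a ramp, a constant and a sinusoid. The reduced-order controllers there have orders $4,3,4$. Theorem 1 with $\alpha=1$ gives $3,3,4$, so the saving occurs at the agent whose disturbance is unbounded.

That agent is $\ddot y+\dot y+y=u+d$. Put $s=t+1$ and write $d=a+bs$. With $L_1=[0,-1]$, its disturbance observer is

$$z=\zeta+\dot y,\qquad \dot\zeta=\frac zs+y+\dot y-u-z,\qquad \hat d_1=\Big(z,\frac zs\Big).$$

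The error $\tilde z=z-d$ satisfies

$$\dot{\tilde z}=\Big(\frac1s-1\Big)\tilde z+\frac as.$$

The slope $b$ does not appear, and $t\tilde z(t)\to a$.

Next consider cubic signals, so that $k=4$ and $m=2$. Corollary 1 replaces a double integrator by

$$\dot z_0=z_1,\qquad \dot z_1=e+\frac{4z_1}{s}-\frac{6z_0}{s^2}.$$

The time-invariant correction (7) eventually equals $\frac23z_1^2/z_0$ along cubics and $\frac12z_1^2/z_0$ along quadratics. For $\pi=t^3+at+b$, one finds directly that

$$\ddot\pi-\frac23\,\frac{\dot\pi^2}{\pi}=\frac{2at^2+6bt-\frac23a^2}{t^3+at+b}=O(1/t).$$

Table 1 lists the least orders for some polynomial exosystems.

| Maximal degree | Error $O(1/t)$ | Error $O(1/t^2)$ | Error $O(1/t^3)$ | Full model |
|---|---|---|---|---|
| 1 | 1 | 2 | 2 | 2 |
| 2 | 2 | 2 | 3 | 3 |
| 3 | 2 | 3 | 3 | 4 |
| 5 | 3 | 4 | 4 | 6 |
| 9 | 5 | 6 | 6 | 10 |

*Table 1. Least order per channel. Only the entry 1 uses explicit dependence on time.*

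## 5 Conclusions

For the observer and controller classes considered, the order needed for an error $O(t^{-\alpha})$ is given exactly by the count (2). Constants, sinusoids and exponentially growing modes need their full models, while polynomially growing modes need about half. Switching among connected undirected graphs costs no further states.

The price is algebraic convergence. Transients may also be long, since the time-invariant correction acts only once the signal is large. Two questions remain open here: the gap in Remark 4, and the least total order for unstable agents, where states may also be needed for stabilization.
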